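# On the Optimal Simulation Cost of Estimating the Gradient of the Expected Information Gain under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Bayesian experimental design simulates a forward model in order to estimate the gradient of the expected information gain (EIG). We determine the worst-case number of simulations this takes when the size of the EIG is the measure of difficulty. We consider bounded black-box forward models that are 1-Lipschitz in a scalar design $\lambda\in[-1,1]$, with additive standard Gaussian noise of any dimension and EIG at most $u\ge1$. As $M\to\infty$, uniformly in $u$, the minimax mean absolute error with $M$ adaptive simulations is asymptotic to $u/\sqrt{2\log M}$ if $u\le2\log M$, and to $\sqrt{2(u-\log M)}$ otherwise. The minimax regret of choosing a design has the same asymptotics. Hence an accuracy $\eta\le\sqrt u$ costs $\exp((1+o(1))u^2/2\eta^2)$ simulations as $u/\eta\to\infty$, and Markov chain Monte Carlo cannot lower this cost. To leading order in the exponent, the estimator BEEG-AP of Ao and Li needs the fourth power of this number. A new estimator, TEEG-AP, attains the optimum by inflating the noise separately for each parameter sample and extrapolating back.

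## 1 Introduction

Experiments are expensive, and Bayesian experimental design (BED) uses simulation to decide which ones are worth performing. The usual criterion is the expected information gain (EIG), which is commonly maximized by stochastic gradient ascent. For physical models, the cost of this procedure is dominated by the number of forward simulations.

Ao and Li (2024) proposed two estimators of the EIG gradient and used the size of the EIG to choose between them. BEEG-AP reuses one batch of $M$ prior samples. It is the derivative of an EIG estimate that cannot exceed $\log M$, and they recommend it when the EIG is small. UEEG-MCMC samples the posterior by Markov chain Monte Carlo (MCMC), and it remained accurate at large EIG in their experiments. Their error bounds, however, concern an estimate of the EIG value. They leave open what a bound on the EIG guarantees for the *gradient*, and how much better another algorithm could do.

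We answer both questions, with exact leading constants, for additive Gaussian noise and a black-box forward model that is 1-Lipschitz in a scalar design. Suppose the EIG is at most $u\ge1$, the required mean absolute error is $\eta\le\sqrt u$, and $u/\eta\to\infty$. The worst-case costs are as follows.

| Method | Logarithm of the number of simulations |
|---|---|
| Any adaptive algorithm, including UEEG-MCMC | at least $(1-o(1))\,u^2/2\eta^2$ |
| BEEG-AP | $(1+o(1))\,2u^2/\eta^2$ |
| TEEG-AP (this paper) | $(1+o(1))\,u^2/2\eta^2$ |

A bound on the EIG therefore suffices for uniform consistency in all dimensions, but at a fixed accuracy the cost is exponential in the *square* of the EIG. The cost of BEEG-AP can be reduced to its fourth root and no further. Avoiding gradients does not help, since finding a design in $[-1,1]$ with expected regret $\eta$ has the same optimal exponent.

### 1.1 Related Work

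Sample reuse for EIG estimation is due to Huan and Marzouk (2013), and it is closely related to prior contrastive estimation (Foster et al. 2020). Ao and Li (2024) prove that the resulting value estimate has mean squared error $O(1/M)$ when the likelihood is bounded above and below. They also prove that it misses the EIG $U$ by at least $U/2$ when $M\le e^{U/2}$. For gradients, Goda et al. (2022) construct an unbiased estimator with finite variance and cost, assuming bounded scores and more than two moments of the importance weights. Iollo et al. (2024) use a pooled posterior. Phillips, Kerrigan and Rainforth (2026) learn the marginal score and bound the gradient error by the score error. Poole et al. (2019) study the accuracy of contrastive gradients empirically. These works do not give lower bounds for arbitrary gradient estimators.

The closest lower bounds concern other tasks. McAllester and Stratos (2020) limit distribution-free lower confidence bounds on mutual information to order $\log M$. Chatterjee and Diaconis (2018) show that importance sampling typically needs a sample size exponential in the relative entropy. Goldfeld et al. (2020) prove that estimating a Gaussian-smoothed entropy needs a number of samples exponential in the dimension, and that the plug-in estimator attains the parametric rate for subgaussian inputs in fixed dimension. To our knowledge, the minimax error of the gradient under an EIG constraint was not previously known even up to constant factors.

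Our proofs use several existing ideas:

- the I-MMSE relation (Guo, Shamai and Verdú 2005) and its gradient versions (Palomar and Verdú 2006; Han and Song 2015);
- truncation of importance weights, as in Chatterjee and Diaconis (2018);
- the Gaussian Poincaré inequality for log-mixtures, as in Goldfeld et al. (2020);
- moment matching to hide sample collisions (Raskhodnikova et al. 2009; Valiant 2011);
- tempering (Neal 2001).

The new ingredients are a sharp inequality for extrapolating the EIG gradient across noise levels, an estimator built on it, and a hard family that matches it.

## 2 Preliminary Knowledge

### 2.1 Problem Formulation

The parameter $\theta$ has a prior $\pi$, the design is $\lambda\in[-1,1]$, and the observation is

$$y=f(\theta,\lambda)+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n).$$

The EIG $U(\lambda)$ is the mutual information between $\theta$ and $y$, in nats. For $u\ge1$, let $\mathcal F(u)$ contain all models in which $f$ is bounded and continuously differentiable in $\lambda$, and

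$$|\partial_\lambda f(\theta,\lambda)|\le1,\qquad U(\lambda)\le u\qquad\text{for all }\theta,\lambda.$$

Here $|\cdot|$ is the Euclidean norm. The prior and the dimension $n$ are arbitrary. Boundedness of $f$ only ensures integrability, and $\sup|f|$ enters none of our bounds. For vector designs, the gradient bounds apply to each partial derivative.

### 2.2 Simulation Cost

As in Ao and Li (2024), only evaluations of the forward model are charged. An algorithm knows $\pi$, $n$ and $u$. It may query at most $M$ points $(\theta,\lambda)$, chosen adaptively and at random, and each query returns $f$ and $\partial_\lambda f$. The minimax gradient error and the minimax design regret are

$$\mathsf E(u,M)=\inf_{\widehat G}\sup_{\mathcal F(u)}\mathbb E|\widehat G-U'(0)|,\qquad
\mathsf D(u,M)=\inf_{\widehat\lambda}\sup_{\mathcal F(u)}\mathbb E\big[\max_\lambda U(\lambda)-U(\widehat\lambda)\big].$$

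Both are governed by the function $R\ge0$ defined by

$$R(u,\ell)^2=\max_{0\le t\le1}(2tu-2t^2\ell)=\begin{cases}u^2/2\ell,&u\le2\ell,\\ 2(u-\ell),&u\ge2\ell.\end{cases}\tag{1}$$

For $\ell>0$, the function $R(\cdot,\ell)$ is concave and increasing, and it vanishes at $0$. It follows that, for $c\ge1$,

$$R(cu,\ell)\le cR(u,\ell),\qquad R(u,\ell/c)\le\sqrt c\,R(u,\ell).\tag{2}$$

Throughout, $L=\log M$, the budget $M$ exceeds an absolute constant, and $C$ denotes absolute constants. Unless stated otherwise, $o(1)$ refers to $M\to\infty$ and is uniform in $u\ge1$ and in the model.

## 3 Tempered Representations of the EIG Gradient

In this section we relate the EIG gradient to the gradient of a noisier experiment. Fix any design $\lambda$ and write $X=f(\theta,\lambda)$ and $V=\partial_\lambda f(\theta,\lambda)$. For $s\in(0,1]$, the *tempered* observation is $Y_s=X+\epsilon/\sqrt s$. Let $U_s$ be its EIG and let $G_s=\partial_\lambda U_s$. The target is $G_1$.

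Let $\varphi_s$ be the density of $\epsilon/\sqrt s$ and $p_s$ that of $Y_s$. Define

$$m_s=\mathbb E[X|Y_s],\qquad e_s=\mathbb E|X-m_s|^2,\qquad r_s(x,y)=\frac{\varphi_s(y-x)}{p_s(y)},\qquad \iota_s=\log r_s(X,Y_s).$$

The contributions of a parameter value to the EIG and to its gradient are

$$\psi_s(\theta)=\mathbb E[\iota_s|\theta]\ge0,\qquad g_s(\theta)=s\,\mathbb E[V\cdot(X-m_s)|\theta].$$

Lemma 1 collects standard facts. All proofs are in the Appendix.

**Lemma 1.** *We have $G_s=\mathbb E g_s$ and*

$$g_s(\theta)=\sqrt s\,\mathbb E[(V\cdot\epsilon)\iota_s|\theta].\tag{3}$$

*The map $s\mapsto U_s$ is nondecreasing and concave, with $U_{0+}=0$, and*

$$se_s\le2U_s,\qquad(1-s)e_1\le2(U_1-U_s).\tag{4}$$

*Moreover, $\mathbb E(\iota_s-\psi_s)^2\le2U_s$, and $\mathbb P(\iota_s>x)\le U_s/(x-1)$ for $x>1$.*

In particular, $|G_1|\le\sqrt{2U_1}$. Representation (3) lets us restrict the prior to an event at a small price that does not depend on the dimension.

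**Lemma 2.** *Let $A$ be an event determined by $\theta$, with probability $q>0$. Let a superscript $A$ denote the model with prior $\pi(\cdot|A)$. Then*

$$0\le\mathbb E[1_A\psi_s]-qU_s^A\le q\log(1/q),\qquad
\big|\mathbb E[1_Ag_s]-qG_s^A\big|\le Cv^{3/4},$$

*where $v=\mathbb E(1_A-\mathbb P(A|Y_s))^2\le q$.*

The next theorem says how much a noisier experiment reveals about the target gradient.

**Theorem 1.** *For $s\in(0,1]$ and $t=1/(1+s)$,*

$$\Big|G_1-\frac{G_s}{1+s}\Big|^2\le2tU_1-2t^2U_s.\tag{5}$$

*For each $s$, the ratio of the two sides can be arbitrarily close to $1$.*

The right side of (5) is at most $R(U_1,U_s)^2$. This suggests raising the noise until the information falls to about $\log M$, which is the amount that $M$ prior samples can resolve. The function (1) then appears as the extrapolation error.

## 4 Estimating the EIG Gradient

We first give the lower bound. We then find the exact worst-case error of BEEG-AP and construct an estimator that closes the gap.

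### 4.1 A Lower Bound for Adaptive Simulation

**Theorem 2.** *The minimax error and regret satisfy*

$$\min\{\mathsf E(u,M),\mathsf D(u,M)\}\ge(1-o(1))R(u,L).$$

*This holds already for the uniform prior on $[0,1]$, observation dimension $n=O((u+L)^{3/2})$, and infinitely differentiable $f$ that are affine in $\lambda$. It remains true if each query returns all partial derivatives of $f$.*

In the hard models, the outputs form $M^{1+o(1)}$ well-separated clusters. As $\lambda$ grows, either almost all clusters expand or almost all contract. One simulation from a cluster does not show which case holds, because the center is unknown. Two simulations would show it, so we add a small mass of heavier clusters whose directions cancel this evidence exactly. Identifying a cluster uses about $L$ nats, and the remaining information makes the gradient large.

Theorem 2 applies to UEEG-MCMC with any sampler that accesses $f$ by simulation. This includes gradient-based samplers and chains started at the parameter that generated the observation.

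### 4.2 The Worst-Case Error of Atomic Priors

BEEG-AP draws $M$ independent pairs $(\theta_i,\epsilon_i)$ and sets $y_i=X_i+\epsilon_i$. As the derivative of the sample-reuse estimate of the EIG, it takes the form

$$\widehat G_{\rm B}=\frac1M\sum_{i,j=1}^MW_{ij}\,(y_i-X_j)\cdot(V_i-V_j),\qquad W_{ij}=\frac{\varphi_1(y_i-X_j)}{\sum_k\varphi_1(y_i-X_k)}.\tag{6}$$

To analyze it, let $Z=(Z_1,\dots,Z_N)$ be independent copies of $X$, independent of $(\theta,\epsilon)$. Put $\Lambda=\log N$ and

$$\omega_j(s,\epsilon)=\frac{\varphi_s(X+\epsilon/\sqrt s-Z_j)}{\varphi_s(\epsilon/\sqrt s)},\qquad
T_s=s\,\frac{\sum_j\omega_j(s,\epsilon)\,V\cdot(X-Z_j)}{1+\sum_j\omega_j(s,\epsilon)}.\tag{7}$$

Thus $T_s$ is $sV\cdot(X-m_s)$ with the posterior mean computed from the atoms $X,Z_1,\dots,Z_N$. Lemma 3 shows that, up to a small error, using atoms discards the outcomes whose information exceeds $\Lambda$.

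**Lemma 3.** *Let $w_s=e^{\iota_s}/(N+e^{\iota_s})$ and $\bar g_s(\theta)=s\,\mathbb E[(1-w_s)V\cdot(X-m_s)|\theta]$. For models in $\mathcal F(u)$ and $\Lambda\ge4$, we have $\mathbb ET_s^2\le2u$ and*

$$\mathbb E\big|\mathbb E[T_s|\theta,Z]-\bar g_s(\theta)\big|\le C\min\{1,u/\Lambda\}^{3/4}.$$

**Theorem 3.** *The worst-case error of BEEG-AP is*

$$\sup_{\mathcal F(u)}\mathbb E|\widehat G_{\rm B}-U'(0)|=(1+o(1))\frac{\sqrt2\,u}{\sqrt{\max\{u,L\}}}.$$

For $u\le L$, this is asymptotically twice the lower bound. For $u\ge L$, it matches the trivial guarantee $\sqrt{2u}$ obtained by returning zero.

### 4.3 Tempered Estimation of the EIG Gradient with Atomic Priors

A sample that the other atoms cannot explain may still be explained at a higher noise level. Different samples carry different amounts of information, so we choose this level separately for each one.

Set $N=\lfloor M/2\rfloor$ and $\delta=\Lambda^{-1/8}$. Let $\mathcal S$ be the grid $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, ending at its first element that is at most $\delta$. Put $c(1)=1$, $c(s)=1/(1+s)$ for $s<1$, and $T_0=0$. The estimator, which we call TEEG-AP, has three steps.

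1. Simulate the reference outputs $Z_1,\dots,Z_N$.
2. For each of $N$ further prior samples, simulate $(X,V)$ and draw independent noises $\epsilon'$ and $\epsilon$. Call $s\in\mathcal S$ *accepted* if $\sum_j\omega_j(s,\epsilon')\ge N^\delta$, and *rejected* otherwise. Let $\tau$ be the largest accepted $s$, or $0$ if there is none.
3. Return the average $\widehat G_{\rm T}$ of the $N$ values $c(\tau)T_\tau$, each computed from (7) with its noise $\epsilon$.

Changing the noise level requires no new simulation, so the cost is at most $M$. The estimator does not use the value of $u$.

**Theorem 4.** *For $1\le u\le L^{5/4}$, every model in $\mathcal F(u)$, and every design $\lambda$,*

$$\mathbb E\Big(|\widehat G_{\rm T}-U'(\lambda)|-R(u,L)\Big)_+\le C\,\frac{\log L}{L^{1/8}}\,R(u,L).$$

For $u>L^{5/4}$ we have $\sqrt{2u}=(1+o(1))R(u,L)$, so in that range returning zero is already asymptotically optimal.

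### 4.4 Unifying Gradient Estimation and Design Optimization

Integrating the estimated gradient and randomizing the final choice gives a design whose regret also meets the lower bound.

**Theorem 5.** *Uniformly in $u\ge1$,*

$$\mathsf E(u,M)=(1+o(1))R(u,L),\qquad\mathsf D(u,M)=(1+o(1))R(u,L).$$

Define the *cost of accuracy $\eta$* as the smallest budget from which onward the worst-case error, or regret, is at most $\eta$.

**Corollary 1.** *Let $u\ge1$, $0<\eta\le\sqrt u$ and $u/\eta\to\infty$. Over $\mathcal F(u)$, the optimal cost of accuracy $\eta$ is*

$$\exp\big((1+o(1))\,u^2/2\eta^2\big)$$

*for both gradient estimation and design optimization. TEEG-AP attains this cost for the gradient, whereas the cost of BEEG-AP is $\exp((1+o(1))\,2u^2/\eta^2)$.*

## 5 Conclusion

For additive Gaussian noise and a black-box forward model that is Lipschitz in a scalar design, we have found the exact leading order of the error achievable under an EIG constraint. Tempering reduces the worst-case cost exponent of BEEG-AP by a factor of four, and no adaptive algorithm can reduce it further.

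These results are asymptotic and worst-case. The remainder in Theorem 4 decays slowly, and we have not tested TEEG-AP numerically. The hard models are smooth, but their derivatives in $\theta$ are not uniformly bounded. Our results are therefore consistent with the experiments of Ao and Li (2024). They show that a better guarantee for UEEG-MCMC must use more structure than the size of the EIG.

## Appendix A: Proofs of Results

### A.1 Two Elementary Estimates

First, any random variable $D$ with $\mathbb Ee^{|D|}\le4$ satisfies

$$\mathbb E|(V\cdot\epsilon)D|\le C\big(\mathbb E\min\{|D|,1\}\big)^{3/4}.\tag{A.1}$$

To see this, write $|D|\le\min\{|D|,1\}(1+|D|)$ and apply Hölder's inequality with exponents $4/3$ and $4$. The fourth moment of $(V\cdot\epsilon)(1+|D|)$ is bounded by Cauchy–Schwarz, since $V\cdot\epsilon$ is centered Gaussian with variance at most $1$ given $\theta$.

Second, let $V$ be uniform on the cube $\mathcal H_n=\{\pm n^{-1/2}\}^n$. If $x^2\le n$, then

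$$1-2x^2/n\le\mathbb E\big|V-\mathbb E[V|xV+\epsilon]\big|^2\le1.\tag{A.2}$$

Indeed, the coordinates are independent, so the middle expression is $1-\mathbb E\tanh^2(b^2+b\epsilon_1)$ with $b=|x|/\sqrt n$. Now use $\tanh^2z\le z^2$.

### A.2 Proof of Lemma 1

We have $\nabla\log p_s(Y_s)=s(m_s-Y_s)$. Up to a constant, $U_s=-\mathbb E\log p_s(f(\theta,\lambda)+\epsilon/\sqrt s)$. When we differentiate in $\lambda$, the term coming from the dependence of $p_s$ on $\lambda$ has mean zero. Hence

$$G_s=s\,\mathbb E[V\cdot(Y_s-m_s)]=\mathbb Eg_s.$$

For fixed $\theta$, the gradient $\nabla_\epsilon\iota_s=\sqrt s(X-m_s)$ is bounded. Gaussian integration by parts gives (3), and the Gaussian Poincaré inequality gives $\mathbb E(\iota_s-\psi_s)^2\le se_s$.

The I-MMSE relation (Guo, Shamai and Verdú 2005) states that $U_s=\frac12\int_0^se_z\,dz$ whenever $\mathbb E|X|^2<\infty$. Since $e_z$ is nonnegative and nonincreasing, this proves the properties of $U_s$, the inequalities (4), and the variance bound.

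Finally, let $r=r_s(Z_1,Y_s)$. Then $U_s=\mathbb E[r\log r-r+1]$, and the integrand is nonnegative. Restricting it to $\{\log r>x\}$ gives $U_s\ge(x-1)\mathbb P(\iota_s>x)$. ∎

### A.3 Proof of Lemma 2

Let $\alpha=\mathbb P(A|Y_s)=q\,p_s^A(Y_s)/p_s(Y_s)$. On $A$ we have $\iota_s-\iota_s^A=\log(\alpha/q)$. Therefore

$$\mathbb E[1_A\psi_s]-qU_s^A=\mathbb E[1_A\log(\alpha/q)]=q\,\mathrm{KL}(p_s^A\|p_s),$$

which lies between $0$ and $q\log(1/q)$.

Apply (3) to both models. Since $\mathbb E[1_AV\cdot\epsilon]=0$,

$$\mathbb E[1_Ag_s]-qG_s^A=\sqrt s\,\mathbb E[(V\cdot\epsilon)D],\qquad D=1_A\log\alpha.$$

Here $\mathbb Ee^{|D|}\le1+\mathbb E[1_A/\alpha]=2$ and $\mathbb E\min\{|D|,1\}\le2\mathbb E[1_A(1-\alpha)]=2v$. The claim follows from (A.1). ∎

### A.4 Proof of Theorem 1

Realize $Y_s$ as $Y_1$ plus independent noise. Then $X-m_1$ is orthogonal to every function of $(Y_1,Y_s)$, so $\mathbb E[(X-m_1)\cdot(X-m_s)]=e_1$. Using $|V|\le1$, $st=1-t$ and (4), we obtain

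$$\begin{aligned}
|G_1-tG_s|^2&\le\mathbb E|(X-m_1)-st(X-m_s)|^2\\
&=(1-2st)e_1+s^2t^2e_s\\
&=t(1-s)e_1+t(1-t)se_s\\
&\le2t(U_1-U_s)+2t(1-t)U_s=2tU_1-2t^2U_s.
\end{aligned}$$

For sharpness, take $\theta$ uniform on $\mathcal H_n$, $f=(1+\lambda)\theta$ and $\lambda=0$. By (A.2), $G_s\to s$ and $U_s\to s/2$ as $n\to\infty$. Both sides of (5) tend to $t^2$. ∎

### A.5 Proof of Theorem 2

**Step 1: parameters.** Set

$$J=\lceil\sqrt L\rceil,\qquad B=\lceil Me^J\rceil,\qquad L'=\log(BJ^J),\qquad u'=(1-4L^{-1/2})u.$$

Define $a>0$, $\beta\in(0,1]$ and $n$ by

$$\frac{a^2}2=\max\{L',u'-L'\},\qquad\beta=\frac{u'}{L'+a^2/2},\qquad n=\lceil(a+1)^3\rceil.$$

Since $L'=(1+o(1))L$, equations (1) and (2) give

$$\beta a=R(u',L')=(1-o(1))R(u,L).\tag{A.3}$$

For $0\le j\le J$, let $\mu_j=\prod_{0\le k\le J,\,k\ne j}(1-J^{k-j})^{-1}$. These are the Lagrange weights for extrapolating from the nodes $J^{-j}$ to $0$. Thus

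$$\sum_j\mu_jF(J^{-j})=F(0)\quad\text{for every polynomial $F$ of degree at most }J.\tag{A.4}$$

We have $\mu_J\ge1$. For $j<J$, the factors with $k<j$ have product at most $4$, so $|\mu_j|\le4(J-1)^{-(J-j)}$. Hence the distribution $\nu_j=|\mu_j|/\|\mu\|_1$ puts mass $1-O(1/J)$ on $j=J$.

**Step 2: a random law of $(X,V)$.** Draw a uniform sign $\sigma$. Independently for each of $B$ *blocks*, draw a type $j\sim\nu$. Give the block the sign $\varsigma=\sigma\operatorname{sgn}\mu_j$ and $J^j$ *clusters*. Each cluster has an independent center distributed as $\mathcal N(0,\kappa^2I_n)$, where $\kappa$ is chosen below.

Given these choices, define a finitely supported law $P$ as follows. With probability $1-\beta$, output the null pair $(0,0)$. Otherwise choose a uniform block, a uniform cluster within it, and a uniform $V\in\mathcal H_n$, and output

$$(X,V)=(\text{center}+\varsigma aV,\ V).$$

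Let $U_P(\lambda)$ be the EIG of the observation $X+\lambda V+\epsilon$.

**Step 3: the EIG and its gradient.** The *label* of a draw is its cluster, or "null". Its entropy is at most $2\sqrt\beta+\beta L'$, because the binary entropy of $\beta$ is at most $2\sqrt\beta$. Within a cluster, the mutual information is at most $(a+1)^2/2$. Using $\beta\le u/2L$, $\beta a\le u/\sqrt{2L}$ and $u\ge1$, we get

$$U_P(\lambda)\le u'+2\sqrt\beta+2\beta a\le(1-L^{-1/2})u\qquad(|\lambda|\le1).\tag{A.5}$$

Conditioned on the null label, the EIG gradient is zero. By Lemma 1 and (A.2), the gradient conditioned on a cluster of sign $\varsigma$ is within $3$ of $\varsigma a$ for every $|\lambda|\le1$.

For fixed $M$ and $u$, there are at most $BJ^J+1$ labels. As $\kappa\to\infty$, the distances between their output sets tend to infinity in probability, uniformly in $\lambda$. The label can then be recovered from the observation with vanishing error probability, so the quantity $v$ in Lemma 2 tends to zero for each label. Summing that lemma over the labels shows that, for large enough $\kappa$, with probability at least $1-1/L$,

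$$\sigma U_P'(\lambda)\ge\beta(a\bar\varsigma-4)\qquad(|\lambda|\le1).$$

Here $\bar\varsigma$ is the average of $\operatorname{sgn}\mu_j$ over the blocks. Since $\mathbb E(1-\bar\varsigma)=O(1/J)$, Markov's inequality gives, with probability $1-o(1)$,

$$\sigma U_P'(\lambda)\ge(1-o(1))\beta a\qquad(|\lambda|\le1).\tag{A.6}$$

Fix such a $\kappa$ that also satisfies $\kappa\ge MaL$.

**Step 4: $M$ draws do not reveal $\sigma$.** Consider $M$ draws that are independent with law $P$, given $P$. Condition on which draws are null and on the blocks of the others. This allocation is independent of $\sigma$, the types and the centers. The probability that some block receives at least $J+2$ draws is at most

$$B(M/B)^{J+2}\le Me^{-J(J+1)}\le e^{-J}.$$

Assume this does not happen. Given $\sigma$ and the allocation, the data from different blocks are independent.

Take a block with $k$ draws, where $1\le k\le J+1$, and let $\Pi$ be their partition by cluster. Given $(\Pi,\varsigma)$, the law of the data depends on neither the type nor $\sigma$. Indeed, each part receives an independent center and each draw an independent $V$.

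Given type $j$, a particular partition with $h$ parts has probability $F_\Pi(J^{-j})$, where

$$F_\Pi(z)=z^{k-h}\prod_{i=1}^{h-1}(1-iz).$$

This polynomial has degree $k-1\le J$. By (A.4),

$$\mathbb P(\Pi,\varsigma=1|\sigma)-\mathbb P(\Pi,\varsigma=-1|\sigma)=\sigma F_\Pi(0)/\|\mu\|_1.$$

The sum of these two probabilities does not depend on $\sigma$. If $h<k$, then $F_\Pi(0)=0$, so neither probability depends on $\sigma$.

If $h=k$, all draws have independent centers. Reversing $\varsigma$ then shifts $k$ independent Gaussian vectors by a distance $2a$ each. This changes their law by at most $ka/\kappa$ in total variation.

Summing over blocks, the laws of the $M$ draws under $\sigma=1$ and $\sigma=-1$ are within total variation distance

$$e^{-J}+Ma/\kappa=o(1).\tag{A.7}$$

**Step 5: a smooth forward model.** Divide $[0,1]$ into $Q$ equal cells, numbered from $0$, and draw independent pairs $(X_i,V_i)\sim P$ for them. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/Q,1-1/Q]$. With a uniform prior, set

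$$f(\theta,\lambda)=\sum_{i=0}^{Q-1}\chi(Q\theta-i)(X_i+\lambda V_i).$$

This map is bounded, smooth and affine in $\lambda$, and $|\partial_\lambda f|\le1$. As $Q\to\infty$, the law of $(f(\theta,0),\partial_\lambda f(\theta,0))$ converges in probability to $P$ in total variation. Given $P$, all these laws are supported in one compact set.

For laws on a fixed compact set, $U(\lambda)$ and $U'(\lambda)$ are jointly continuous in the law and in $\lambda$. To see this, write $-\int p_1\log p_1$ and $\mathbb E[V\cdot(X-m_1)]$ as integrals over $y$. The integrands are continuous and have a common integrable bound with Gaussian decay. The convergence of $U$ and $U'$ is therefore uniform in $\lambda\in[-1,1]$.

By (A.3), (A.5) and (A.6), we can now fix $Q$ and a number $R_0=(1-o(1))R(u,L)$ such that the event

$$\mathcal G=\{\text{the model lies in }\mathcal F(u)\text{ and }\sigma U'\ge R_0\text{ on }[-1,1]\}$$

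has probability $1-o(1)$.

**Step 6: adaptive algorithms.** The answer to a query, including all derivatives, is determined by the pair in one cell. Reveal that pair to the algorithm. Given $P$, each newly visited cell supplies a fresh draw from $P$, however the cell was selected. The output is therefore a fixed randomized function of $M$ such draws.

By (A.7), any output $O\in[-1,1]$ satisfies $\mathbb E[\sigma O]=o(1)$. Hence

$$\mathbb E[1_{\mathcal G}R_0(1-\sigma O)]\ge(1-o(1))R_0.$$

On $\mathcal G$, the regret of $\widehat\lambda$ is at least $R_0(1-\sigma\widehat\lambda)$. The error of $\widehat G$ is at least $R_0(1-\sigma O)$, where $O$ is $\widehat G/R_0$ clipped to $[-1,1]$. A supremum over $\mathcal F(u)$ dominates these averages, which proves both bounds. ∎

### A.6 Proof of Lemma 3

Write $T_s=sV\cdot(X-\widehat m)$, where $\widehat m=(X+\sum_j\omega_jZ_j)/(1+\sum_j\omega_j)$. The vector $\widehat m$ is the conditional mean of $X$ given $Y_s$ and a uniformly shuffled list of $X,Z_1,\dots,Z_N$. Extra information cannot increase the minimum mean squared error, so $\mathbb ET_s^2\le s^2e_s\le2u$.

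Put $r=r_s(X,Y_s)$ and $S=N^{-1}\sum_jr_s(Z_j,Y_s)$, so that $\sum_j\omega_j=NS/r$. Then

$$\mathbb ES=1,\qquad\mathbb E\frac1{r/N+S}=\frac N{N+1}.\tag{A.8}$$

For the second identity, change measure so that $X$ is independent of $Y_s$. This introduces a factor $r$, and the $N+1$ atoms become exchangeable.

Split each summand of $S$ according to whether it exceeds $\sqrt N$. Bounding the small parts by their conditional variance given $Y_s$, and the large parts by their mean, gives

$$\mathbb E|S-1|\le N^{-1/4}+2\mathbb P(\iota_s>\Lambda/2)\le Cu/\Lambda.\tag{A.9}$$

Define $\widehat\iota=-\log(1/N+S/r)$ and $\bar\iota=-\log(1/N+1/r)$. Direct differentiation yields

$$\nabla_\epsilon\widehat\iota=\sqrt s(X-\widehat m),\qquad\nabla_\epsilon\bar\iota=\sqrt s(1-w_s)(X-m_s).$$

Integration by parts therefore gives

$$\bar g_s(\theta)-\mathbb E[T_s|\theta,Z]=\sqrt s\,\mathbb E[(V\cdot\epsilon)D|\theta,Z],\qquad D=\bar\iota-\widehat\iota=\log\frac{r/N+S}{r/N+1}.$$

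Since $e^D\le1+S$ and $e^{-D}\le1+(r/N+S)^{-1}$, equation (A.8) gives $\mathbb Ee^{|D|}\le4$. Also $|D|\le|\log S|$, so $\min\{|D|,1\}\le2|S-1|$. The result follows from (A.1) and (A.9). ∎

### A.7 Proof of Theorem 3

Take $N=M-1$, $\delta=\Lambda^{-1/8}$ and $R_{\rm B}=\sqrt2\,u/\sqrt{\max\{u,L\}}$.

**Step 1: concentration.** Let $\Theta$ be the batch of parameters. The $i$th inner sum in (6) equals

$$T^{(i)}+\epsilon_i\cdot V_i-\sum_jW_{ij}(y_i-X_j)\cdot V_j,$$

where $T^{(i)}$ is $T_1$ with the other $N$ outputs as references.

Choose $I$ uniformly and draw $I'$ with probabilities $W_{I\cdot}$. By Bayes' rule, $(I',y_I)$ and $(I,y_I)$ have the same law given $\Theta$. Thus, with $i=I$, each of the last two terms has conditional mean zero and mean square at most $1$.

The inner sums are independent given $\Theta$ and have second moments at most $Cu$. So $\widehat G_{\rm B}$ is within $C\sqrt{u/M}$ of $M^{-1}\sum_i\mathbb E[T^{(i)}|\Theta]$ in mean absolute value. By Lemma 3, we may replace these conditional means by the independent variables $\bar g_1(\theta_i)$, whose second moments are at most $2u$. With $\bar G=\mathbb E\bar g_1$, this gives

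$$\mathbb E|\widehat G_{\rm B}-\bar G|\le C\sqrt{u/M}+C\min\{1,u/\Lambda\}^{3/4}=o(R_{\rm B}).\tag{A.10}$$

**Step 2: upper bound.** By Cauchy–Schwarz, $|G_1-\bar G|^2\le2u\,\mathbb Ew_1^2$. Splitting at $\iota_1=(1-\delta)\Lambda$ and using Lemma 1 gives

$$\mathbb Ew_1^2\le\min\Big\{1,\ N^{-2\delta}+\frac u{(1-\delta)\Lambda-1}\Big\}.$$

Hence $|G_1-\bar G|\le(1+o(1))R_{\rm B}$.

**Step 3: lower bound.** Set

$$a+1=\sqrt{2\max\{u,(1+2\delta)\Lambda\}},\qquad\beta=\frac{2u}{(a+1)^2},\qquad n=\lceil a^4\rceil.$$

Let $\theta=0$ with probability $1-\beta$, and let it be uniform on $\mathcal H_n$ otherwise. Take $f=(a+\lambda)\theta$. Then $U(\lambda)\le\beta(a+1)^2/2=u$.

At $\lambda=0$ we have $G_1=e_1/a$. Revealing whether $\theta=0$ can only decrease $e_1$, so (A.2) gives

$$G_1\ge\beta a(1-2a^2/n)=(1-o(1))R_{\rm B}.$$

On $\{\theta\ne0\}$,

$$\iota_1=a^2/2+a\,\theta\cdot\epsilon-\log(p_1/\varphi_1)(Y_1).$$

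Moreover,

$$\mathbb E(p_1/\varphi_1)(Y_1)=\mathbb Ee^{X\cdot Z_1}\le\cosh(a^2/n)^n\le2.$$

The logarithm therefore exceeds $\delta\Lambda/4$ with probability at most $2e^{-\delta\Lambda/4}$. This is $o(\beta)$, because $\beta\ge1/(2\Lambda)$.

Since $a^2/2\ge(1+\delta)\Lambda$ and $\delta\sqrt\Lambda\to\infty$, the first two terms of $\iota_1$ sum to at least $(1+\delta/2)\Lambda$ with conditional probability $1-o(1)$. Consequently $1-w_1\le e^{-\delta\Lambda/4}$ on $\{\theta\ne0\}$, outside an event of probability $o(\beta)$. It follows that

$$|\bar G|^2\le2u\,\mathbb E[1_{\theta\ne0}(1-w_1)^2]=o(u\beta)=o(R_{\rm B}^2).$$

Together with (A.10), this completes the proof. ∎

### A.8 Proof of Theorem 4

Let $K=|\mathcal S|\le C\delta^{-1}\log\Lambda$ and $R_*=R(u,\Lambda)$. By (2), $R_*=(1+O(1/L))R(u,L)$. Since $R_*\ge\min\{u/\sqrt{2\Lambda},\sqrt u\}$ and $1\le u\le L^{5/4}$,

$$(u/\Lambda)^{3/4}+\frac u{\delta\Lambda}\le C\delta^2R_*.\tag{A.11}$$

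**Step 1: what the test certifies.** Use $r$ and $S$ from Section A.6, and let primes indicate that $\epsilon'$ replaces $\epsilon$. Acceptance of $s$ means $NS'/r'\ge N^\delta$, that is,

$$\iota_s'\le(1-\delta)\Lambda+\log S'.$$

Rejection implies $r'/N+S'\le2N^{\delta-1}r'$, and hence

$$\iota_s'\ge(1-\delta)\Lambda-\log\frac2{r'/N+S'}.$$

Define

$$\xi_s=|\iota_s'-\psi_s|+\log_+S'+\log_+\frac2{r'/N+S'}.$$

Lemma 1 and (A.8) give $\mathbb E\xi_s^2\le Cu$, and

$$s\text{ accepted}\ \Rightarrow\ \psi_s\le(1-\delta)\Lambda+\xi_s.\tag{A.12}$$

Put $\zeta=\sum_{s\in\mathcal S}\xi_s^2/(\delta\Lambda)$. Then $\mathbb E\zeta\le CKu/(\delta\Lambda)\le C\delta u$. Since $\xi_s\le\delta\Lambda+\zeta$,

$$s\text{ rejected}\ \Rightarrow\ \psi_s\ge(1-2\delta)\Lambda-\zeta.\tag{A.13}$$

If $\tau<1$, then $s=1$ was rejected. Since $\psi_1\ge0$ has mean at most $u$, Markov's inequality gives

$$\mathbb P(\tau<1)\le Cu/\Lambda.\tag{A.14}$$

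**Step 2: removing the sampling error.** Let $H=\mathbb E[c(\tau)g_\tau(\theta)|Z]$, with $g_0=0$.

Given $Z$, the $N$ summands of $\widehat G_{\rm T}$ are independent and identically distributed. Their unconditional second moment is at most $\sum_s\mathbb ET_s^2\le2uK$. The noise $\epsilon$ is independent of $(\theta,\epsilon',Z)$, and these three determine $\tau$. Applying Lemma 3 at each grid point therefore gives

$$\mathbb E|\widehat G_{\rm T}-H|\le\sqrt{2uK/N}+CK(u/\Lambda)^{3/4}+\sum_{s\in\mathcal S}\mathbb E\big[1_{\tau=s}|g_s-\bar g_s|\big].$$

By Cauchy–Schwarz, the $s$th term of the last sum is at most $(2u\,\mathbb E[1_{\tau=s}w_s^2])^{1/2}$. By (A.12), on $\{\tau=s\}$ we have $w_s\le e^{-\delta\Lambda/2}$ unless $\xi_s+|\iota_s-\psi_s|>\delta\Lambda/2$. This exceptional event has probability at most $Cu/(\delta\Lambda)^2$. Each term is thus at most $Cu/(\delta\Lambda)$, and (A.11) yields

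$$\mathbb E|\widehat G_{\rm T}-H|\le CK\delta^2R_*.\tag{A.15}$$

**Step 3: extrapolating within each class.** Fix $Z$ and regard $(\theta,\epsilon')$ as the parameter. This changes none of $U_s$, $G_s$, $\psi_s$ or $g_s$. The events $A_s=\{\tau=s\}$, for $s\in\mathcal S\cup\{0\}$, are now determined by the parameter, so Lemma 2 applies to them. Let $q_s=\mathbb P(A_s|Z)$ and $q=1-q_1$, and omit classes of probability zero.

For $s<1$, let $s^+$ be the smallest grid point above $s$. It is rejected on $A_s$. By (A.13) and Lemma 2,

$$U_{s^+}^{A_s}\ge(1-2\delta)\Lambda-d_s,\qquad d_s=\mathbb E[\zeta|A_s,Z]+\log(1/q_s).$$

Put $\ell=(1-3\delta)\Lambda$ and $G_0^{A_0}=0$. We claim that, for every $s<1$,

$$|G_1^{A_s}-c(s)G_s^{A_s}|\le R\big((1+\delta)U_1^{A_s}+d_s,\ \ell\big).\tag{A.16}$$

If $s>0$, concavity gives $U_s^{A_s}\ge U_{s^+}^{A_s}/(1+\delta)\ge\ell-d_s$. With $t=1/(1+s)$, Theorem 1 bounds the square of the left side by $2t(U_1^{A_s}+d_s)-2t^2\ell$. Then (1) gives (A.16).

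If $s=0$, then $s^+\le\delta$, and (4) gives

$$|G_1^{A_0}|^2\le e_1^{A_0}\le2(U_1^{A_0}-U_{s^+}^{A_0})+2\delta U_1^{A_0}\le2\big((1+\delta)U_1^{A_0}+d_0\big)-2\ell.$$

Taking $t=1$ in (1) gives (A.16) in this case too.

**Step 4: summing over classes.** The class $A_1$ cancels in $G_1-H$, so

$$G_1-H=\sum_{s<1}\mathbb E\big[1_{A_s}(g_1-c(s)g_s)\,\big|\,Z\big].$$

By Lemma 2, the $s$th term is within $Cq_s^{3/4}$ of $q_s(G_1^{A_s}-c(s)G_s^{A_s})$. The same lemma gives $\sum_sq_sU_1^{A_s}\le u$. Using (A.16) and the concavity of $R(\cdot,\ell)$, we obtain

$$|G_1-H|\le R\big((1+\delta)u+d,\ \ell\big)+CKq^{3/4},$$

where

$$d=\sum_{s<1}q_sd_s\le\mathbb E[\zeta|Z]+CKq^{3/4}.$$

By (A.14) and Jensen's inequality, $\mathbb Eq^{3/4}\le C(u/\Lambda)^{3/4}$. Hence $\mathbb Ed\le C\delta u$. By (2),

$$R\big((1+\delta)u+d,\ \ell\big)\le(1+\delta+d/u)(1-3\delta)^{-1/2}R_*.$$

Combining these bounds with (A.11) and (A.15) gives

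$$\mathbb E\big(|\widehat G_{\rm T}-G_1|-R_*\big)_+\le C(\delta+K\delta^2)R_*\le C\Lambda^{-1/8}(\log\Lambda)R_*.$$

Replacing $R_*$ by $R(u,L)$ proves the theorem. ∎

### A.9 Proof of Theorem 5

The lower bounds are Theorem 2. Write $R=R(u,L)$. Use TEEG-AP in the range of Theorem 4 and the zero estimator outside it. At every design, this rule satisfies

$$\mathbb E\big(|\widehat G-U'(\lambda)|-R\big)_+=o(R).\tag{A.17}$$

This proves the statement about $\mathsf E$.

For $\mathsf D$, divide $[-1,1]$ into $k=\lceil L^2\rceil$ equal intervals, with endpoints $\lambda_0<\dots<\lambda_k$. Draw independent uniform points $x_1,\dots,x_k$, one in each interval. At $x_i$, compute an estimate $\widehat G_i$ from $\lfloor M/k\rfloor$ simulations. Since $\log\lfloor M/k\rfloor=(1+o(1))L$, the bound (A.17) still holds. Put $\widehat U_j=(2/k)\sum_{i\le j}\widehat G_i$.

The quadrature errors

$$\frac2k\sum_{i\le j}U'(x_i)-\big(U(\lambda_j)-U(\lambda_0)\big)$$

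form a martingale in $j$. Since $|U'|\le\sqrt{2u}$, Doob's inequality bounds their expected maximum absolute value by $C\sqrt{u/k}=o(R)$. Hence there is a random variable $\Delta\ge0$ with $\mathbb E\Delta=o(R)$ such that, for all $i$ and $j$,

$$U(\lambda_i)-U(\lambda_j)\le\Gamma_{ij}+\Delta,\qquad\Gamma_{ij}=\widehat U_i-\widehat U_j+R|\lambda_i-\lambda_j|.$$

The algorithm can compute the matrix $\Gamma$. For any distribution $\rho$ on the grid, with distribution function $F$,

$$\sum_{i,j}\rho_i\rho_j\Gamma_{ij}=2R\int_{-1}^1F(x)(1-F(x))\,dx\le R.$$

By the minimax theorem for matrix games, there is a distribution $\rho^*$ with $\sum_j\Gamma_{ij}\rho_j^*\le R$ for every $i$. Output $\lambda_j$ with probability $\rho_j^*$. The best grid point is within $2\sqrt{2u}/k$ of optimal, so the expected regret is at most

$$R+\mathbb E\Delta+2\sqrt{2u}/k=(1+o(1))R.\qquad∎$$

### A.10 Proof of Corollary 1

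Let $L_0=u^2/2\eta^2$. Then $L_0\to\infty$ and $u\le2L_0$. Fix $\gamma\in(0,1/2)$.

For every $L\ge(1+\gamma)L_0$, we have $R(u,L)\le\eta/\sqrt{1+\gamma}$, and $u$ eventually lies in the range of Theorem 4. For $L\le(1-\gamma)L_0$, taking $t=u/2L_0$ in (1) gives $R(u,L)\ge\eta\sqrt{1+\gamma}$.

Apply Theorems 4 and 5 to all budgets in the first range, and Theorem 2 to $M=\lfloor e^{(1-\gamma)L_0}\rfloor$. Letting $\gamma\to0$ gives the optimal cost and the cost of TEEG-AP.

For BEEG-AP, the same argument applies with Theorem 3 and $L_0=2u^2/\eta^2\ge2u$. For $L\ge(1-\gamma)L_0$, its worst-case error is $(1+o(1))\,\eta\sqrt{L_0/L}$, which crosses $\eta$ at $L=(1+o(1))L_0$. ∎
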